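\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\CFB}{C_{\text{FB}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vX}{\mathbf{X}}

\begin{document}
\title{Feedback Gains up to $K$ for $K$-User\\ Rician Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum-rate capacity gain of feedback on Gaussian multiple-access channels is known to be below a factor of 1.54. No constant bound survives arbitrarily weak Gaussian fading that is correlated across the users and unknown to all terminals. For $K$ users and rank-one fading with distinct phases, the gain approaches $K$ as the fading weakens and the power grows suitably. Thomas' factor-$K$ bound (1987) for general multiple-access channels is therefore sharp for every $K$. The weak-fading, high-power limit of the gain is found for every fading correlation and almost all line-of-sight phases. If the fading strength and the power per user are fixed, then the largest gain over all fading correlations has order $\ln K/\ln\ln K$.
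\end{abstract}

\section{Introduction}
\label{sec:introduction}
A Rician multiple-access channel (MAC) with $K\ge2$ users maps the complex inputs $\vX=(X_1,\dots,X_K)$ to
\begin{align} \label{eq:channel}
   Y = Z + \sum_{k=1}^K \left( g_k + \epsilon\, \mathbf{H}^T \va_k \right) X_k .
\end{align}
The noise $Z$ and the $d$ entries of the fading vector $\mathbf{H}$ are independent, circularly-symmetric, unit-variance Gaussian variables. They are drawn afresh for each channel use, and no terminal observes them. The line-of-sight gains $g_k$ with $|g_k|=1$, the unit vectors $\va_k\in\mathbb{C}^d$, and the fading strength $0<\epsilon<1$ are known constants. Every user alone thus sees the same Rician channel, and the $\va_k$ specify how the fading is correlated across users. For example, $d=1$ models one scatterer that all users share. Each user has the block power constraint $\frac1n\sum_{i=1}^n\E{|X_{k,i}|^2}\le P$.

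Let $C$ be the sum-rate capacity in nats without feedback, and let $\CFB$ be the sum-rate capacity when all users know $Y_1,\dots,Y_{i-1}$ at time $i$. The capacity gain factor is
\begin{align}
   F = \CFB / C .
\end{align}

Setting $\epsilon=0$ gives the Gaussian MAC, for which Thomas~\cite{Thomas} proved $F\le2$. The factor two remains valid for colored Gaussian noise~\cite{Pombra,Ordentlich}. Kramer~\cite{Kramer21} used the capacity results of~\cite{Ozarow,Kramer02,Sula} to show that the best constant for white noise is approximately 1.537. He also showed that, for fixed $P$ and growing $K$, the power gain is unbounded although $F$ tends to one.

Thomas' paper has a second bound that applies to every memoryless MAC, namely
\begin{align} \label{eq:Thomas}
   F \le K .
\end{align}
The reason is that no single rate can exceed $C$, even with feedback. We know of no earlier MAC for which feedback approaches \eqref{eq:Thomas}, or gives a factor that grows with $K$. Multiplicative feedback gains at high power are known for networks with several receivers, including interference channels~\cite{Suh} and broadcast channels with a singular noise covariance matrix~\cite{GLSW}. The latter are the closest in spirit to our examples. Yao and Jafar~\cite{Yao} recently obtained the factor $K$ for a discrete MAC with a different resource, non-signaling assistance. Without feedback, the high-power capacity of Rician channels is treated in~\cite{Lapidoth} for one user and in~\cite{Lin} for independently fading users.

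This paper shows that the channels \eqref{eq:channel} approach \eqref{eq:Thomas} for every $K$, and that they do so as $\epsilon\to0$. For instance, consider
\begin{align} \label{eq:example}
   Y = Z + \sum_{k=1}^K \left( 1 + \epsilon H e^{\mathrm{j}2\pi k/K} \right) X_k, \quad P=\epsilon^{-2K}.
\end{align}
We prove that $F\to K$ for this channel. Independent inputs create fading noise in proportion to their spread, while feedback lets the users cancel this noise in the air. For general $\va_k$, almost all $g_k$, and suitably growing power, the limit is
\begin{align} \label{eq:Gamma}
   \Gamma = \max_{\emptyset\ne\mathcal{B}\subseteq\{1,\dots,K\}}
   \frac{|\mathcal{B}|}{\operatorname{rank}\{\va_k : k\in\mathcal{B}\}} .
\end{align}
Sec.~\ref{sec:gains} states these results precisely and also treats a massive number of users. Sec.~\ref{sec:conclusions} discusses the assumptions, and the Appendix describes the code for general $\va_k$.

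\section{Feedback Gains}
\label{sec:gains}
We derive capacity bounds first and then deduce four properties of $F$. Define $\ell=\ln(1/\epsilon^2)$ and
\begin{align}
   S=\sum_k g_kX_k, \quad \vU=\sum_k \va_kX_k, \quad v=1+\epsilon^2\|\vU\|^2 .
\end{align}
Given $\vX$, the output is Gaussian with mean $S$ and variance $v$. Two elementary bounds are
\begin{align} \label{eq:simple}
   \ln\left(1+\frac{P}{1+\epsilon^2P}\right) \le C \le \CFB \le \ln\left(1+2K^2P\right).
\end{align}
The left-hand side follows by letting one user send Gaussian symbols and estimating them linearly, as in~\cite{Medard}. The right-hand side follows from $\E{|Y|^2}\le1+2K^2P$ and $v\ge1$.

For sharper upper bounds we use the duality method of~\cite{Lapidoth} with an output density that is centered at a random point. Let $T-\vX-Y$ be a Markov chain with $\E{|X_k|^2}\le P$ for all $k$. Let $\vX'$ be any random vector that is independent of $(\vX,Y)$ given $T$. For $M\ge2$ define
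\begin{align}
   p &= \Pr\left[ \left. \max_k|X_k'-X_k|\le M\|\vU\| \,\right|\, \vX,T \right] \\
   \Lambda(M) &= \ln\frac{4K^2M^2}{\epsilon^2} \nonumber\\
   &\quad + \ln\ln\left(4K^2M^2\left(\epsilon^{-2}+K^2P\right)\right).
\end{align}
We claim that
\begin{align} \label{eq:duality}
   I(\vX;Y|T) \le \E{\ln(1/p)} + \Lambda(M).
\end{align}

To prove \eqref{eq:duality}, set $S'=\sum_kg_kX_k'$ and choose $\beta>0$. The function
\begin{align}
   q(y|T)=\frac{\beta}{\pi}\,\E{\left.\left(1+|y-S'|^2\right)^{-1-\beta}\,\right|\,T}
\end{align}
is a probability density on $\mathbb{C}$, so we have
\begin{align} \label{eq:cross}
   I(\vX;Y|T)\le\E{-\ln q(Y|T)}-\E{\ln(\pi ev)}.
\end{align}
Let $u=KM/\epsilon$. The event that defines $p$ implies $|S'-S|\le u\sqrt v$. Keeping only this event gives
\begin{align}
   -\ln q(Y|T) &\le \ln(1/p)+\ln(\pi/\beta) \nonumber\\
   &\quad +(1+\beta)\ln\left(1+\left(|Y-S|+u\sqrt v\right)^2\right).
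\end{align}
Given $(\vX,T)$, the argument of the last logarithm has mean at most $1+(1+u)^2v\le4u^2v$. Jensen's inequality thus bounds \eqref{eq:cross} by
\begin{align}
   \E{\ln(1/p)}+\ln\frac{4u^2}{e\beta}+\beta\ln\left(4u^2\,\E{v}\right).
\end{align}
We have $\E{v}\le1+\epsilon^2K^2P$, and the choice $1/\beta=\ln(4u^2(1+\epsilon^2K^2P))$ gives \eqref{eq:duality}.

\subsection*{Bounds without Feedback}
Without feedback, $C$ is at most the supremum of $I(\vX;Y|T)$ over inputs that meet the power constraints and are independent given the time index $T$. Independent inputs can make $\vU$ small by chance, at any of a large number of scales. The next step shows that such coincidences are worth at most $K$ nats in total.

Let $\vX'$ be a conditionally independent copy of $\vX$ given $T$. Then $p=\prod_kp_k$, where
\begin{align}
   p_k=\Pr\left[\left.|X_k'-X_k|\le M\|\vU\|\,\right|\,\vX,T\right].
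\end{align}
Fix $k$, and condition on $T$ and on all inputs except $X_k$. Write
\begin{align}
   \vU=(X_k-z)\,\va_k+\vU_k^\perp
\end{align}
with $\vU_k^\perp$ orthogonal to $\va_k$. The conditioning fixes $z$ and $\vU_k^\perp$. Let $\Phi$ be the conditional distribution function of $\xi=|X_k-z|=|\va_k^H\vU|$. By independence, $\Phi$ is also the distribution function of $|X_k'-z|$. Since $\|\vU\|\ge\max(\xi,\|\vU_k^\perp\|)$ and $M\ge2$, the triangle inequality gives
\begin{align}
   p_k\ge\Phi\big((M-1)\|\vU\|\big)\ge\max\left(\Phi(\xi),f\right)
\end{align}
where $f=\Phi((M-1)\|\vU_k^\perp\|)$. We have $\Pr[\Phi(\xi)\le x]\le x$ for $0\le x\le1$, also if $\xi$ has atoms. The conditional mean of $\ln(1/p_k)$ is therefore at most
\begin{align}
   \int_0^1\ln\frac{1}{\max(x,f)}\,dx=1-f .
\end{align}
Averaging over the conditioning and summing over $k$, we obtain
\begin{align} \label{eq:cones}
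   \E{\ln(1/p)}\le\sum_{k=1}^K\Pr\left[|\va_k^H\vU|>(M-1)\|\vU_k^\perp\|\right].
\end{align}
In particular, every channel \eqref{eq:channel} satisfies
\begin{align} \label{eq:C-upper}
   C\le K+\Lambda(2).
\end{align}

\subsection*{Bounds with Feedback}
Consider achievable rates $R_1,\dots,R_K$. The cut-set bound states that $\sum_{k\in\mathcal{B}}R_k$ is at most the supremum of $I(\vX;Y|T)$ over all input distributions that meet the power constraints, where $T$ consists of the time index and the inputs outside $\mathcal{B}$.

Suppose the $\va_k$, $k\in\mathcal{B}$, are linearly independent. We can then write
\begin{align}
   \vU=\sum_{k\in\mathcal{B}}(X_k-z_k)\,\va_k+\vU^\perp
\end{align}
where $\vU^\perp$ is orthogonal to these $\va_k$, and where the $z_k$ are functions of $T$. Hence $|X_k-z_k|\le M_0\|\vU\|$ for a constant $M_0\ge2$ that depends only on $\va_1,\dots,\va_K$. Choose $X_k'=z_k$ for $k\in\mathcal{B}$ and $X_k'=X_k$ otherwise. Then $p=1$ for $M=M_0$, and \eqref{eq:duality} gives $\sum_{k\in\mathcal{B}}R_k\le\Lambda(M_0)$.

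Next, order the users so that $R_1\ge\dots\ge R_K$, and set $R_{K+1}=0$. Let $t_k$ be the rank of $\va_1,\dots,\va_k$, with $t_0=0$. The greedy choice $\mathcal{B}=\{k:t_k>t_{k-1}\}$ has linearly independent vectors, and $t_k\ge k/\Gamma$ implies
\begin{align}
   \sum_{k\in\mathcal{B}}R_k=\sum_{k=1}^Kt_k(R_k-R_{k+1})\ge\frac1\Gamma\sum_{k=1}^KR_k .
\end{align}
Every channel \eqref{eq:channel} thus satisfies
\begin{align} \label{eq:CFB-upper}
   \CFB\le\Gamma\,\Lambda(M_0).
\end{align}

For a lower bound, consider the \emph{Vandermonde channels}
\begin{align} \label{eq:Vandermonde}
   g_k=1,\quad \va_k=\frac{1}{\sqrt d}\left(w_k,w_k^2,\dots,w_k^d\right)^T
\end{align}
where $1\le d\le K$ and the $w_k$ are distinct points on the unit circle. Any $d$ of the $\va_k$ are linearly independent, so $\Gamma=K/d$. Every channel with $d=1$ and distinct ratios $\va_k/g_k$ takes the form \eqref{eq:Vandermonde} after rotating its inputs.

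Let $V$ be the invertible $K\times K$ matrix with entries $V_{mk}=w_k^m$, and let $\gamma=\max_k\sum_m|(V^{-1})_{km}|$. For the \emph{Fourier channels} with $w_k=e^{\mathrm{j}2\pi k/K}$ we have $\gamma=1$. We show that $\CFB\ge R$ for every $R>0$ with
\begin{align} \label{eq:CFB-lower}
   \gamma^2e^R/P+\epsilon^2e^{dR/K}\le1 .
\end{align}

The code is a zero-forcing form of the modulated estimate correction of~\cite{Kramer02}, which descends from~\cite{Schalkwijk,Ozarow}. The new point is to match the modulation to the fading. Set $b=e^{R/(2K)}$ and $N=Pe^{-R}/\gamma^2$. User $k$ maps its message to a point $X_{k,1}$ of a square grid inside the disc of radius $\sqrt N/K$, and continues with
\begin{align} \label{eq:update}
   X_{k,i+1}=b\left(X_{k,i}/w_k-(V^{-1})_{k1}\,Y_i\right).
\end{align}
Define $S_i(m)=\sum_kw_k^mX_{k,i}$ and the total noise $\tilde Z_i=Y_i-S_i(0)$. In these coordinates, \eqref{eq:update} is a shift register:
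\begin{align}
   S_{i+1}(1)&=-b\,\tilde Z_i \label{eq:shift1}\\
   S_{i+1}(m)&=b\,S_i(m-1),\quad m=2,\dots,K. \label{eq:shift2}
\end{align}
The entries grow as they move along the register, but the fading acts only on the first $d$ of them.

We verify by induction that $\E{|S_i(m)|^2}\le b^{2m}N$ for $m=1,\dots,K$. This holds for $i=1$. If it holds at time $i$, then \eqref{eq:CFB-lower} gives
\begin{align}
   \E{|\tilde Z_i|^2}&=1+\frac{\epsilon^2}{d}\sum_{m=1}^d\E{|S_i(m)|^2} \nonumber\\
   &\le1+\epsilon^2b^{2d}N\le N
\end{align}
and \eqref{eq:shift1}--\eqref{eq:shift2} carry the bound to time $i+1$. Since $X_{k,i}=\sum_m(V^{-1})_{km}S_i(m)$, Minkowski's inequality yields
\begin{align}
   \E{|X_{k,i}|^2}\le\gamma^2b^{2K}N=P .
\end{align}

By \eqref{eq:update}, $X_{k,n+1}$ equals $(b/w_k)^nX_{k,1}$ minus a function of $Y_1,\dots,Y_n$. The receiver can thus estimate $X_{k,1}$ with mean squared error at most $Pe^{-nR/K}$. A grid with $e^{nR'/K}$ points has squared spacing of order $e^{-nR'/K}$. By Chebyshev's inequality, the error probability vanishes as $n\to\infty$ for every sum rate $R'<R$, as claimed.

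\subsection*{Properties of $F$ for Weak Fading}
Fix $K$, the $g_k$ and the $\va_k$, and let $\epsilon\to0$.
\begin{enumerate}
\item \label{prop:K} For every Vandermonde channel and $P=\epsilon^{-2\alpha}$ with fixed $\alpha>0$, we have
\begin{align} \label{eq:gdof}
   \frac{C}{\ell}\to\min(\alpha,1),\quad \frac{\CFB}{\ell}\to\min\left(\alpha,\frac Kd\right).
\end{align}
In particular, $F\to K$ if $d=1$ and $\alpha\ge K$.
\item \label{prop:Gamma} Let the $\va_k$ be arbitrary unit vectors. Suppose $g_1,\dots,g_K$ are linearly independent over the field generated by the entries of the $\va_k$. If $(\ln P)/\ell\to\infty$ and $(\ln\ln P)/\ell\to0$, then $F\to\Gamma$.
\end{enumerate}
The field in Property~\ref{prop:Gamma} is countable, so the condition on the $g_k$ holds for almost all phases. One admissible power is $\ln P=\ell^2$.

Consider first Property~\ref{prop:K}. For fixed $M$ we have $\Lambda(M)=\ell+O(\ln\ell)$. The first limit in \eqref{eq:gdof} thus follows from \eqref{eq:simple} and \eqref{eq:C-upper}. For the second limit, the upper bound follows from \eqref{eq:simple} and \eqref{eq:CFB-upper}. The lower bound holds because \eqref{eq:CFB-lower} is met by
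\begin{align}
   R=\min\left(\ln\frac{P}{2\gamma^2},\ \frac Kd\ln\frac{1}{2\epsilon^2}\right).
\end{align}

In Property~\ref{prop:Gamma} we again have $\Lambda(M)/\ell\to1$ for fixed $M$. The same bounds give $C/\ell\to1$ and $\limsup\CFB/\ell\le\Gamma$ for all $g_k$. The Appendix proves $\liminf\CFB/\ell\ge\Gamma$ under the stated condition on the $g_k$.

The factor $K$ is also sharp for finite alphabets without cost constraints. To see this, apply Property~\ref{prop:Gamma} with $d=1$, so that $\Gamma=K$. The code in the Appendix uses finitely many input values, each with $|X_k|^2\le P$, and it reads the outputs through finitely many finite quantizers. Restrict the inputs to these values and pass $Y$ through the common refinement of the quantizers. The resulting discrete memoryless MAC supports the same feedback code, and its capacity without feedback is at most $C$.

\subsection*{Properties of $F$ for Massive Access}
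Now fix any $0<\epsilon<1$ and let $K\to\infty$.
\begin{enumerate} \setcounter{enumi}{2}
\item \label{prop:massive} The Fourier channels with $d=2$ and $P=\epsilon^{-K/2}/(1-\epsilon)$ have
\begin{align}
   F\ge\left(\frac{\ln(1/\epsilon)}{10}-o(1)\right)\frac{K}{\ln K}.
\end{align}
\item \label{prop:fixed} For fixed $P>0$, the supremum $F^*$ of $F$ over all $d$, $g_k$ and $\va_k$ satisfies
\begin{align} \label{eq:fixed}
   \frac15-o(1)\le F^*\cdot\frac{\ln\ln K}{\ln K}\le2+o(1).
\end{align}
\end{enumerate}

The term $K$ in \eqref{eq:C-upper} is too large for Property~\ref{prop:massive}, so we return to \eqref{eq:cones} and choose $M=K+1$. The $k$th event in \eqref{eq:cones} implies that the complex lines spanned by $\vU$ and $\va_k$ meet at an angle less than $1/K$. For the Fourier channel with $d=2$ we have
\begin{align}
   |\va_k^H\va_m|=|\cos(\pi(k-m)/K)|
\end{align}
so the lines of distinct users are at least $\pi/K$ apart. The angle between lines satisfies the triangle inequality. The $K$ events are therefore disjoint, and for every $P$ we obtain
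\begin{align} \label{eq:C-upper2}
   C\le1+\Lambda(K+1).
\end{align}
For the power in Property~\ref{prop:massive}, this is $5\ln K+O(1)$. On the other hand, $R=(K/2)\ln(1/\epsilon)$ satisfies \eqref{eq:CFB-lower} with equality. This proves Property~\ref{prop:massive}.

For the lower bound in Property~\ref{prop:fixed}, let
\begin{align}
   L=\left\lfloor\frac{2(\ln K-2\ln\ln K)}{\ln(1/\epsilon)}\right\rfloor
\end{align}
and use the gains \eqref{eq:Vandermonde} with $d=2$ and the repeating values $w_k=e^{\mathrm{j}2\pi k/L}$. With feedback, let $\lfloor K/L\rfloor$ groups of $L$ consecutive users take turns. The active group sees an $L$-user Fourier channel with power $\lfloor K/L\rfloor P$ per user. This power exceeds $\epsilon^{-L/2}/(1-\epsilon)$ for large $K$ because $\epsilon^{-L/2}\le K/(\ln K)^2$. We thus have
\begin{align}
   \CFB\ge\frac L2\ln\frac1\epsilon=(1-o(1))\ln K .
\end{align}
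Without feedback, add the inputs of the users that have the same $w_k$. The $L$ sums are independent given $T$, and each has power at most $K^2P$. Applying \eqref{eq:C-upper2} with $L$ users and this power gives $C\le5\ln\ln K+O(1)$.

For the upper bound in \eqref{eq:fixed}, note that \eqref{eq:simple} gives $\CFB\le2\ln K+O(1)$. Time division shows that $C$ is at least the capacity of the single-user Rician channel with power $KP$. This capacity does not depend on the $g_k$ or $\va_k$, and for fixed $\epsilon$ it is $\ln\ln(KP)+O(1)$ by~\cite{Lapidoth}.

\section{Conclusions}
\label{sec:conclusions}
The constants 1.54 and 2 for Gaussian MACs have no counterpart for Rician MACs, however weak the fading. The best bound that depends only on the number of users is Thomas' factor $K$. Even for fixed fading strength and fixed power per user, feedback can give an unbounded gain in capacity, whereas the Gaussian MAC offers an unbounded gain only in power.

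The signal dependence of the noise is essential. Suppose instead that $Y=Z+\sum_kX_k$ with memoryless noise of any distribution, and let $C_1(\cdot)$ be the concave capacity-power function for one user. The cut-set bound for $\mathcal{B}$ is at most $I(D;D+Z)$, where $D=\sum_{k\in\mathcal{B}}X_k-\sum_{k\notin\mathcal{B}}X_k$. Averaging over all $\mathcal{B}$ cancels the cross terms in $\E{|D|^2}$, cf.~\cite{Ordentlich}. Hence $\CFB/2\le C_1(KP)\le C$, where the last step is by time division.

Our examples need a singular fading covariance matrix, a receiver that does not know the fading, and noiseless feedback. The results are asymptotic, and our bounds certify large gains only for powers or numbers of users far beyond practical values. We do not know whether the factor $\ln K$ in Property~\ref{prop:massive} can be removed, nor the limit of $F$ for all exceptional $g_k$ in Property~\ref{prop:Gamma}.

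\appendix
We prove the lower bound for Property~\ref{prop:Gamma}. The users first make the vector $\vU$ of their symbols public by computing sums over the channel, cf.~\cite{Nazer}. They then shift their symbols so that $\vU=\mathbf{0}$ and send them free of fading. The symbols come from a monomial constellation, as in interference alignment~\cite{Cadambe,Motahari}, so that $\vU$ has a short description.

\emph{Constellation.} Fix $0<\eta<1$. Let $\mathcal{B}$ attain the maximum in \eqref{eq:Gamma}, let $t$ be its rank, and keep the other users silent. For $\mathbf{x}=(x_k)_{k\in\mathcal{B}}$, the vector $\vU(\mathbf{x})=\sum_{k\in\mathcal{B}}\va_kx_k$ is determined by $t$ suitably chosen coordinates.

Let $\mathcal{V}_s\subset\mathbb{C}$ be the rational span of the monomials of degree at most $s$ in the entries of the $\va_k$. Its dimension over $\mathbb{Q}$ grows at most polynomially in $s$. There is thus an $s$ for which $r=\dim\mathcal{V}_s$ and $r'=\dim\mathcal{V}_{s+1}$ satisfy $r'\le(1+\eta)r$. Choose a basis $e_1,\dots,e_r$ of $\mathcal{V}_s$. Scale a basis of $\mathcal{V}_{s+1}$ so that every product of an $e_m$ with an entry of an $\va_k$ has integer coordinates. The constellation is
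\begin{align}
   \mathcal{X}=\left\{\sum_{m=1}^ru_me_m : u_m\in\{0,\dots,Q-1\}\right\}
\end{align}
and it has $Q^r$ points.

For $\mathbf{x}\in\mathcal{X}^{\mathcal{B}}$, the vector $\vU(\mathbf{x})$ is determined by $tr'$ integer sums of the form $\sum_k\phi_k(x_k)$. Here the $\phi_k$ are integer-valued and $|\phi_k|\le cQ/K$ for an integer $c$ that does not depend on $Q$. Fix $Q\ge2$ so large that $b_0=2cQ+1\le Q^{1+\eta}$.

By the assumption on the $g_k$, the map $\mathbf{x}\mapsto\sum_kg_kx_k$ is one-to-one on $\mathcal{X}^{\mathcal{B}}$. Let $\delta>0$ be the minimum distance of its image, let $\rho$ be the diameter of $\mathcal{X}$, and set $b_1=2+2K\rho/\delta$ and $J=\lceil1/\eta\rceil$. None of these constants depends on $\epsilon$. Finally, let
\begin{align}
   \nu=\left\lfloor\frac{(1-\eta)\ln(1/\epsilon)}{\ln b_0}\right\rfloor .
\end{align}
The message of user $k\in\mathcal{B}$ is a uniform string of $2\nu J$ symbols $x_k^{(m)}\in\mathcal{X}$, divided into $J$ blocks of length $2\nu$.

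\emph{First phase.} One channel use is spent on each block and each of the $tr'$ sums. For the first block, user $k$ sends
\begin{align}
   X_k=\frac{1}{\epsilon g_k}\sum_{m=1}^{\nu}b_0^{-m}
   \left(\phi_k\big(x_k^{(m)}\big)+\mathrm{j}\,\phi_k\big(x_k^{(\nu+m)}\big)\right)
\end{align}
and the other blocks are treated in the same way. We have $\sum_k|X_k|\le1/\epsilon$. Hence $v\le2$, and $|X_k|^2\le P$ for small $\epsilon$.

The signal $S$ takes finitely many values on a square lattice with spacing $b_0^{-\nu}/\epsilon\ge\epsilon^{-\eta}$. Rounding $Y$ to the nearest of these values recovers $S$ with probability tending to one. The sums $\sum_k\phi_k(x_k^{(m)})$ lie in $\{-cQ,\dots,cQ\}$, so they are the balanced base-$b_0$ digits of the real and imaginary parts of $\epsilon S$. Through the feedback, the users make the same decisions as the receiver. After $Jtr'$ channel uses, all terminals thus know every $\vU(\mathbf{x}^{(m)})$ with probability tending to one.

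\emph{Second phase.} For each $m$, the terminals use a fixed rule to select a vector $\bar{\mathbf{x}}^{(m)}\in\mathcal{X}^{\mathcal{B}}$ that has the decoded value of $\vU$. They use a default vector if there is none. In one channel use, user $k$ sends
\begin{align}
   X_k=\frac{\sqrt P}{\rho}\sum_{m=1}^{2\nu J}b_1^{-m}\left(x_k^{(m)}-\bar x_k^{(m)}\right).
\end{align}
We always have $|X_k|^2\le P$. If the first phase was correct, then $\vU=\mathbf{0}$ and $v=1$.

For fixed $\bar{\mathbf{x}}^{(m)}$, consider two message tuples that first differ at position $m$. Their signals $S$ are separated by at least
\begin{align}
   \frac{\sqrt P}{\rho}\,b_1^{-m}\left(\delta-\frac{K\rho}{b_1-1}\right)
   \ge\frac{\delta\sqrt P}{2\rho}\,b_1^{-2\nu J}.
\end{align}
This distance tends to infinity because $\nu=O(\ell)$ and $(\ln P)/\ell\to\infty$. Nearest-neighbor decoding thus finds all messages, and the error probability $P_e$ of the two phases tends to zero with $\epsilon$.

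\emph{Rate.} For fixed $\epsilon$, repeating the two phases creates a discrete memoryless MAC from the messages to the receiver's decisions. An outer code without feedback achieves the mutual information of this MAC for independent uniform inputs. Fano's inequality therefore gives
\begin{align}
   \CFB\ge\frac{(1-P_e)\,2\nu J|\mathcal{B}|\,r\ln Q-\ln2}{Jtr'+1}.
\end{align}
We have $Jtr'+1\le(1+\eta)^2Jtr$ and $\ln b_0\le(1+\eta)\ln Q$, so that
\begin{align}
   \liminf_{\epsilon\to0}\frac{\CFB}{\ell}\ge\frac{1-\eta}{(1+\eta)^3}\,\Gamma .
\end{align}
Letting $\eta\to0$ completes the proof.

\end{document}
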